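\documentclass[letterpaper]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Exact Agreement Numbers in Product Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a product society, each of $n$ voters approves an interval or an arc on each of several issues and accepts every combination of these choices. How many voters must accept a common platform? We answer this question exactly in three settings. First, suppose that on each issue two out of every $m$ voters agree, where $m$ may depend on the issue. We find the least possible agreement number for every $n$ and any number of circular and linear issues. For pairwise agreeing voters and $d$ circular issues it is $\lceil (n-1)/2^d\rceil+1$; the case $d=2$ confirms a conjecture of Mazur, Sondjaja, Wright, and Yarnall. Second, if $k_j$ out of every $m_j$ voters agree on the $j$th of $d$ circular issues, we find it whenever $n\equiv 1 \pmod{m_1\cdots m_d}$. Third, if there are two circular issues and every $k$ voters agree, we find it for all $n\ge k^4$. Here the answer is the result of applying Hardin's circular bound twice, except in $k-2$ residue classes modulo $k^2$, where it is larger by one.
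\end{abstract}

\maketitle

\section{Introduction.}

The geometric study of approval voting asks how agreement within small groups forces agreement in a whole electorate. Berg et al.\ answered this question for an issue whose options form a line \cite{Berg}, and Hardin answered it for an issue whose options form a circle \cite{Hardin}. Mazur, Sondjaja, Wright, and Yarnall turned to \emph{product societies}, in which several issues are decided at once \cite{MSWY}. They obtained a lower bound by settling the issues one at a time. For pairwise agreeing voters on a torus, they built societies that meet their bounds for three of the four residues of the number of voters modulo $4$. They made a conjecture about the fourth residue and asked how sharp their toroidal bounds are under other hypotheses. See \cite{SZ} for a survey of related results.

Consider an astronomy club that must choose a time of year, an hour of the day, and a compass direction for its telescope. All three issues are circular. Suppose that any two members can find a plan that suits them both. If the club has ten members, then settling the issues in turn produces a plan that suits three of them. This procedure ignores every interaction between the issues, so one might expect a cleverer argument to work for a smaller club. None does: there is a club of nine in which no three members agree. With $d$ circular issues, the largest such club has exactly $2^d+1$ members.

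A second club has fourteen members and only two circular issues, and any three of its members can agree. Settling the issues in turn satisfies ten members on the first issue and seven of those on the second. This time the procedure misses something, for there is always a plan that suits eight.

These examples lead to the question that we study: ``Given the amount of agreement on each issue, what exactly is the least possible agreement on all of them?''

Section~\ref{sec:prelim} recalls the definitions and the earlier results. Section~\ref{sec:lattice} introduces lattice societies and uses them to answer the question for $d$ circular issues with arbitrary parameters $(k_j,m_j)$, provided that the number of voters is $1$ modulo $m_1\cdots m_d$ (Theorem~\ref{thm:residue}). Section~\ref{sec:two} answers it for every number of voters, with linear issues allowed as well, when each issue is $(2,m)$-agreeable for some $m$ (Theorem~\ref{thm:two}). Section~\ref{sec:torus} answers it for $(k,k)$-agreeable toroidal societies with at least $k^4$ voters (Theorem~\ref{thm:torus}). That theorem needs both a new lower bound, which explains the second club, and a construction that is not a lattice.

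\section{Preliminaries.}\label{sec:prelim}

A \emph{society} $S$ consists of a set of \emph{platforms}, called the \emph{spectrum}, and finitely many voters, each with a nonempty \emph{approval set} of platforms. Different voters may have the same approval set. A voter \emph{rejects} the platforms outside that set. Voters \emph{agree} if they approve a common platform, and the \emph{agreement number} $a(S)$ is the largest number of voters who agree. For $2\le k\le m$, a society is \emph{$(k,m)$-agreeable} if every set of $m$ voters contains $k$ who agree. We regard this condition as vacuous when there are fewer than $m$ voters.

In a \emph{linear} society the spectrum is $\R$ and the approval sets are closed bounded intervals. In a \emph{circular} society the spectrum is $\R/\Z$ and the approval sets are closed arcs, the whole circle being allowed. We rely on the following two results.

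\begin{theorem}[Berg et al.\ \cite{Berg}]\label{thm:berg}
A $(k,m)$-agreeable linear society $S$ with $n\ge m$ voters has $a(S)\ge \frac{k-1}{m-1}\,n$.
\end{theorem}

\begin{theorem}[Hardin \cite{Hardin}]\label{thm:hardin}
A $(k,m)$-agreeable circular society $S$ with $n\ge m$ voters has $a(S)>\frac{k-1}{m}\,n$.
\end{theorem}

A \emph{product society} is formed from several linear or circular societies with the same voters, called its \emph{issues}. Its spectrum is the product of their spectra, and each voter approves the product of his or her approval sets. A product of two circular issues is \emph{toroidal}. Voters agree in a product society exactly when they agree on every issue. Hence every issue of a $(k,m)$-agreeable product society is $(k,m)$-agreeable. The converse holds when $k=m$. When $k<m$, agreeability issue by issue is the weaker hypothesis.

Agreeability passes to any subset of the voters. We may therefore choose a popular platform on one issue, keep only the voters who approve it, and move on to the next issue. This is the method of \cite[Section 3]{MSWY}, and it uses only agreeability issue by issue. For a $(k,m)$-agreeable toroidal society with $n\ge m^2/(k-1)$ voters, it gives
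\begin{equation}\label{eq:MSWY}
a(S)>\frac{(k-1)^2}{m^2}\,n .
\end{equation}
The \emph{uniform toroidal societies} of \cite[Section 5]{MSWY} are $(2,2)$-agreeable and have agreement number $\lceil (n-1)/4\rceil+1$. The conjecture in that section says that \eqref{eq:MSWY} is not sharp for $k=m=2$ and $n\equiv2\pmod 4$.

A society with agreement number $1$ is a packing of boxes, and packings of boxes in a torus are studied in connection with the Shannon capacity of graphs. There the analogue of settling the issues in turn is a classical bound with nested floor functions. It is exact in two dimensions \cite{Hales,BM}, but not in three; see \cite[Section 1.4]{BBZ}. Many good packings are orbits of the form $t\,(1,m,m^2,\dots)$ in a cyclic group \cite{PS}. In particular, Schrijver and Polak \cite[Chapter 9]{Polak} use such an orbit to construct what amounts to the case of Theorem~\ref{thm:two} with agreement number $1$, no linear issues, and all $m_j$ equal and at least $3$. Our lattice societies are built from these orbits. The new ingredient in their analysis is Lemma~\ref{lem:count}, which controls overlaps of any multiplicity.

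\section{Lattice Societies.}\label{sec:lattice}

Fix $d\ge1$ and integers $2\le k_j\le m_j$ for $1\le j\le d$. Put
\[
b_j=k_j-1,\qquad M_j=m_1m_2\cdots m_j,\qquad B_j=b_1b_2\cdots b_j,\qquad M_0=B_0=1 .
\]
The \emph{lattice society} $\Lambda_n$ has $d$ circular issues and one voter for each $t\in\Z/n\Z$. On issue $j$, voter $t$ approves the arc
\[
\left[\frac{M_{j-1}t}{n},\ \frac{M_{j-1}t}{n}+\frac{b_j}{m_j}\right]\pmod 1 .
\]
For $d=2$, $k_j=m_j=2$, and $n\equiv1\pmod4$, this is the uniform toroidal society of \cite{MSWY}. Issue $j$ of $\Lambda_n$ is $(k_j,m_j)$-agreeable by the following standard fact.

\begin{lemma}\label{lem:arcs}
Let $1\le b<m$. Among any $m$ closed arcs of length $b/m$ in $\R/\Z$, some $b+1$ have a common point.
\end{lemma}

\begin{proof}
The number of arcs containing a point has average $b$. If it never exceeds $b$, then it equals $b$ everywhere except possibly at endpoints. Let $z$ be the terminal endpoint of one arc. The points just beyond $z$ lie in $b$ other arcs, and these contain $z$ because they are closed. So $z$ lies in $b+1$ arcs.
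\end{proof}

\subsection{Counting the voters who agree.}
Approving a given platform on issue $j$ excludes a fraction $1-b_j/m_j$ of the circle. We follow the voters from issue to issue, closing up the excluded arcs as we go. Issue $j$ turns out to exclude $B_{j-1}$ stretches of voters, each of length
\[
\lambda_j=\frac{(m_j-b_j)\,n}{M_j},
\]
and each of these lengths can be rounded separately.

\begin{lemma}\label{lem:count}
If $\mu_1,\dots,\mu_d$ are integers with $\mu_j<\lambda_j$ for all $j$, then
\[
a(\Lambda_n)\le n-\sum_{j=1}^d B_{j-1}\mu_j .
\]
\end{lemma}

\begin{proof}
Fix a platform with maximal approval, and let $P$ be the set of integers $t$ whose residue modulo $n$ approves it. There are real numbers $c_j$ such that, for every $t\in P$, the number $M_{j-1}t/n$ lies in
\[
C_j=\bigcup_{i\in\Z}\left[c_j+i,\ c_j+i+\frac{b_j}{m_j}\right].
\]
Define $T_j\colon C_j\to\R$ by $T_j(z)=m_jz-(m_j-b_j)\lfloor z-c_j\rfloor$. This function maps the $i$th interval of $C_j$ increasingly onto $[m_jc_j+b_ji,\ m_jc_j+b_j(i+1)]$. So $T_j$ is nondecreasing on $C_j$. It also satisfies $T_j(z)\equiv m_jz\pmod 1$ and $T_j(z+1)=T_j(z)+b_j$.

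For $t\in P$, set $F_0(t)=t/n$ and $F_j(t)=T_j(F_{j-1}(t))$. By induction, $F_j(t)\equiv M_jt/n\pmod1$, so each step is defined. Also by induction, $F_j$ is nondecreasing and $F_j(t+n)=F_j(t)+B_j$. Consequently the integer-valued function $\varphi_j(t)=\lfloor F_{j-1}(t)-c_j\rfloor$ is nondecreasing on $P$, and $\varphi_j(t+n)=\varphi_j(t)+B_{j-1}$. Summing the identities
\[
\frac{F_{j-1}(t)}{M_{j-1}}-\frac{F_j(t)}{M_j}=\frac{m_j-b_j}{M_j}\,\varphi_j(t)
\]
over $j$ and multiplying by $n$, we obtain
\begin{equation}\label{eq:expand}
t=\frac{n}{M_d}F_d(t)+\sum_{j=1}^d\lambda_j\varphi_j(t).
\end{equation}

We claim that the integer-valued function $G(t)=t-\sum_j\mu_j\varphi_j(t)$ is strictly increasing on $P$. Take $t<t'$ in $P$, and let $\Delta_j=\varphi_j(t')-\varphi_j(t)\ge0$. If every $\Delta_j$ is zero, then $G(t')-G(t)=t'-t>0$. Otherwise, \eqref{eq:expand} and the monotonicity of $F_d$ give
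\[
G(t')-G(t)\ge\sum_j(\lambda_j-\mu_j)\Delta_j>0 .
\]
Thus, for $t\in P$, the number of elements of $P\cap[t,t+n)$ is at most $G(t+n)-G(t)=n-\sum_jB_{j-1}\mu_j$.
\end{proof}

\subsection{A first exact result.}

\begin{theorem}\label{thm:residue}
Let $n=M_d\,\ell+1$ for an integer $\ell\ge1$. Among product societies with $n$ voters and $d$ circular issues, the $j$th of which is $(k_j,m_j)$-agreeable, the least agreement number is $B_d\,\ell+1$.
\end{theorem}

\begin{proof}
Let $n_j=(n-1)B_j/M_j+1$, which is an integer. Suppose that $n_{j-1}$ voters agree on the first $j-1$ issues. Since $n_{j-1}>m_j$, Theorem~\ref{thm:hardin} shows that more than $b_jn_{j-1}/m_j>n_j-1$ of them agree on issue $j$. By induction, some $n_d=B_d\ell+1$ voters agree on all issues.

Conversely, $\mu_j=(m_j-b_j)(n-1)/M_j$ is an integer less than $\lambda_j$, and $B_{j-1}\mu_j=n_{j-1}-n_j$. Lemma~\ref{lem:count} gives $a(\Lambda_n)\le n-(n_0-n_d)=n_d$.
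\end{proof}

For example, the least agreement number of a $(k,k)$-agreeable society with $d$ circular issues and $k^d\ell+1$ voters is $(k-1)^d\ell+1$. Taking $d=2$ and equal parameters on the two issues, we also see that \eqref{eq:MSWY} is attained for every $k$ and $m$ and infinitely many $n$, if agreeability is only assumed issue by issue.

\section{Societies with $(2,m)$-Agreeable Issues.}\label{sec:two}

When every $k_j$ equals $2$, the congruence condition can be dropped. We can also allow linear issues.

\begin{theorem}\label{thm:two}
Let $d\ge1$ and $e\ge0$, let $m_1\ge m_2\ge\dots\ge m_d\ge2$, and let $m'_1,\dots,m'_e\ge2$. Consider product societies with $d$ circular issues, the $j$th of which is $(2,m_j)$-agreeable, and $e$ linear issues, the $i$th of which is $(2,m'_i)$-agreeable. For every $n\ge1$, the least agreement number of such a society with $n$ voters is
\[
\left\lceil\frac{n/L+M_0+M_1+\dots+M_{d-1}}{M_d}\right\rceil,
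\qquad\text{where } L=\prod_{i=1}^e(m'_i-1).
\]
\end{theorem}

\begin{proof}
Fix an integer $a\ge1$. Define positive integers by $n_d=a$ and $n_{j-1}=m_jn_j-1$, so that
\[
n_0=M_d\,a-(M_0+\dots+M_{d-1}).
\]
Deleting voters preserves the hypotheses and does not increase the agreement number. So it suffices to show that the largest such society with agreement number at most $a$ has exactly $Ln_0$ voters.

Suppose that there are more than $Ln_0$ voters. Among any $N$ of them, at least $N/(m_i'-1)$ agree on the $i$th linear issue. This follows from Theorem~\ref{thm:berg} if $N\ge m'_i$ and is trivial otherwise. Hence more than $n_0$ voters agree on all the linear issues. Next, a set of more than $n_{j-1}$ voters has at least $m_jn_j$ members, so by Theorem~\ref{thm:hardin} more than $n_j$ of them agree on the $j$th circular issue. In the end, more than $n_d=a$ voters agree on every issue.

For the construction, consider $\Lambda_{n_0}$ with all $b_j=1$, and take $\mu_j=n_{j-1}-n_j$. We must check that $\mu_j<\lambda_j=n_0/M_{j-1}-n_0/M_j$. Let $\delta_j=n_j-n_0/M_j$. Then $\delta_0=0$ and $\delta_j=(\delta_{j-1}+1)/m_j$, and therefore
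\[
\lambda_j-\mu_j=\delta_j-\delta_{j-1}=\frac{1-(m_j-1)\delta_{j-1}}{m_j}.
\]
So we need $\delta_{j-1}<1/(m_j-1)$. This holds for $j=1$. If it holds for some $j<d$, then
\[
\delta_j<\frac1{m_j}\left(\frac1{m_j-1}+1\right)=\frac1{m_j-1}\le\frac1{m_{j+1}-1},
\]
so it holds for $j+1$. Lemma~\ref{lem:count} now gives $a(\Lambda_{n_0})\le n_0-(n_0-n_d)=a$.

Finally, take one copy of $\Lambda_{n_0}$ for each of the $L$ points of $\prod_i\{1,\dots,m'_i-1\}$, and let the voters of that copy approve only that point on the linear issues. The $i$th linear issue is $(2,m_i')$-agreeable by the pigeonhole principle. The $j$th circular issue is $(2,m_j)$-agreeable by Lemma~\ref{lem:arcs}. Voters from different copies never agree, so the agreement number is still at most $a$.
\end{proof}

Taking $e=0$ and all $m_j=2$ gives the result illustrated by the first club.

\begin{corollary}\label{cor:pairwise}
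For all $d\ge1$ and $n\ge2$, the least agreement number of a $(2,2)$-agreeable product society with $n$ voters and $d$ circular issues is
\[
\left\lceil\frac{n-1}{2^d}\right\rceil+1 .
\]
In particular, the largest family of pairwise intersecting boxes in the $d$-dimensional torus with no point in three of them has $2^d+1$ members.
\end{corollary}

For $d=2$ and $n\equiv2\pmod4$ the minimum is $(n+6)/4$, while \eqref{eq:MSWY} guarantees only $(n+2)/4$. This proves the conjecture of \cite{MSWY}. The conjecture needs only the easy half of Theorem~\ref{thm:two}; the substance of the corollary is that the bound is attained in every dimension.

\begin{example}
The club of nine is $\Lambda_9$. Member $t$ approves the three closed semicircles that begin at $t/9$, $2t/9$, and $4t/9$. Any two closed semicircles meet, so any two members agree. Here $(\lambda_1,\lambda_2,\lambda_3)=(9/2,\,9/4,\,9/8)$, and Lemma~\ref{lem:count} shows that at most $9-4-2-1=2$ members approve any one plan.
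\end{example}

\section{Toroidal Societies.}\label{sec:torus}

We now consider $(k,k)$-agreeable toroidal societies. For $k\ge3$, settling the issues in turn no longer gives the right answer for every $n$. The answer depends on the last two digits of $n-1$ in base $k$, so throughout this section we write
\[
n-1=qk^2+uk+r\quad\text{with } 0\le u,r\le k-1,\qquad\text{and}\qquad p=qk+u .
\]

\begin{theorem}\label{thm:torus}
Let $n\ge k\ge2$, and define
\[
A=n-2p+q+\eps,\qquad\text{where}\quad
\eps=\begin{cases}1&\text{if } u>r \text{ or } 1\le u=r\le k-2,\\ 0&\text{otherwise.}\end{cases}
\]
The least agreement number of a $(k,k)$-agreeable toroidal society with $n$ voters is $A$ or $A+1$. It equals $A$ except possibly when $1\le u<r\le k-2$ and $q<(k+1)u$. In particular, it equals $A$ whenever $n\ge k^4$, and for all $n\ge k$ when $k\le3$.
\end{theorem}

We prove the lower bound first and then construct the societies that attain it.

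\subsection{The lower bound.}
By Theorem~\ref{thm:hardin}, among any $N\ge k$ voters at least $f(N)=N-\lfloor (N-1)/k\rfloor$ agree on a given issue, and $f(N)\ge k$. Hence $a(S)\ge f(f(n))$. Since $f(n)=n-p$ and $n-p-1=k(p-q)+(r-u)$, we have
\begin{equation}\label{eq:twice}
f(f(n))=\begin{cases}n-2p+q+1&\text{if }u>r,\\ n-2p+q&\text{if }u\le r.\end{cases}
\end{equation}
This equals $A$ unless $1\le u=r\le k-2$. To gain one more voter in those cases, we first put the society in a standard form.

\begin{lemma}\label{lem:standard}
Let $S$ be a $(k,k)$-agreeable toroidal society with at least $k$ voters. There is a toroidal society $S'$ with the same voters and with $a(S')\le a(S)$ that has the following form. Each voter $v$ rejects exactly an open arc $(x_v,x_v+1/k)$ on the first issue and an open arc $(y_v,y_v+1/k)$ on the second. Moreover, the sets $X_v=x_v+\frac1k\Z$ are pairwise disjoint, and so are the sets $Y_v=y_v+\frac1k\Z$.
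\end{lemma}

\begin{proof}
We treat each issue separately. Choose a finite set $Z$ of platforms on that issue that represents every set of approving voters that occurs. We claim that some probability distribution on $Z$ gives every approval set mass greater than $(k-1)/k$. If not, the minimax theorem provides rational weights on the voters, nonnegative and with sum $1$, such that the voters approving any one platform have weight at most $(k-1)/k$. Replace the voters by copies in proportion to these weights, using at least $k$ copies in all. The resulting circular society is $(k,k)$-agreeable, and it violates Theorem~\ref{thm:hardin}. This proves the claim.

Divide a new circle $\R/\Z$ into half-open arcs, one for each point of $Z$ in cyclic order, with lengths equal to the masses. Let $\psi$ send each arc to its point of $Z$. The preimage under $\psi$ of the set rejected by a voter is a possibly empty arc of length less than $1/k$. Enlarge it to an open arc of length $1/k$. There is an interval of choices for the initial point of this arc, so we can make the initial points distinct modulo $1/k$. A voter who approves $z$ on the new circle approves $\psi(z)$ on the old one, and so $a(S')\le a(S)$.
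\end{proof}

In standard form, $X_v$ consists of $k$ equally spaced points of the circle. Voter $v$ approves all of them on the first issue, and every other voter approves exactly $k-1$ of them. The same holds for $Y_v$ on the second issue.

\begin{lemma}\label{lem:obstruction}
If $1\le u=r\le k-2$, then every $(k,k)$-agreeable toroidal society $S$ with $n$ voters has $a(S)>n-2p+q$.
\end{lemma}

\begin{proof}
Let $h=n-p$ and $a=n-2p+q$. Since $u=r$, we have $h=k(p-q)+1$ and $a=(k-1)(p-q)+1$. It follows that
\begin{equation}\label{eq:identities}
ka=(k-1)h+1\qquad\text{and}\qquad (k-1)n+1=kh-u .
\end{equation}
Suppose that $a(S)\le a$. We may assume that $S$ has the form given by Lemma~\ref{lem:standard}. Let $H(x)$ be the number of voters who approve $x$ on the first issue, let $K(y)$ be the number who approve $y$ on the second, and let $D(x,y)$ be the number who approve both.

Fix a voter $v$ and a point $y\in Y_v$. Since $v$ approves $y$,
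\[
(k-1)K(y)+1=\sum_{x\in X_v}D(x,y)\le ka=(k-1)h+1 .
\]
Hence $K(y)\le h$. Call $y$ \emph{full} if $K(y)=h$. In that case equality holds above, so $D(x,y)=a$ for every $x\in X_v$. By \eqref{eq:identities}, we have $\sum_{y\in Y_v}K(y)=kh-u$. Thus at least $k-u\ge2$ points of $Y_v$ are full.

Now rotate $X_v$ forward until it first coincides with another set $X_w$, say $X_w=X_v+\delta$ with $0<\delta<1/k$. For $x\in X_v$, compare the voters who approve $x$ with those who approve $x+\delta$. Only two changes occur. Voter $v$ is lost when $x=x_v$, and voter $w$ is gained when $x$ is the point $x^*=x_w+1/k-\delta$ of $X_v$.

Voter $w$ rejects only one point of $Y_v$, so $w$ approves some full point $y\in Y_v$. If $x^*\ne x_v$, then
\[
D(x^*+\delta,y)=D(x^*,y)+1=a+1,
\]
which is impossible. Therefore $x^*=x_v$, the gain cancels the loss, and $H(x+\delta)=H(x)$ for every $x\in X_v$.

Since $v$ was arbitrary, $H$ takes the same value at any two cyclically consecutive points of $\bigcup_vX_v$. So $H$ is constant on this set. But $\sum_{x\in X_v}H(x)=(k-1)n+1=kh-u$, which is not divisible by $k$. This is a contradiction.
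\end{proof}

\subsection{Constructions.}
It is convenient to work with a discrete model. A \emph{layout of width $p\ge1$} consists of two cycles of $kp+1$ \emph{positions}, together with an assignment to each voter of a first position in the first cycle and a second position in the second. Voters may share positions. A \emph{window} is a set of $p$ consecutive positions in one cycle. Given a window $U$ in the first cycle and a window $W$ in the second, we say that a voter is \emph{caught} if the voter's first position is in $U$ or second position is in $W$.

\begin{lemma}\label{lem:layout}
If every pair of windows in a layout with $n$ voters catches at least $s$ voters, then there is a $(k,k)$-agreeable toroidal society with $n$ voters and agreement number at most $n-s$.
\end{lemma}

\begin{proof}
Space the positions of each cycle equally around $\R/\Z$. On each issue, let a voter at position $z$ approve $[z,z+(k-1)/k]$. The society is $(k,k)$-agreeable by Lemma~\ref{lem:arcs}. On either issue, the platform $x$ is rejected by all voters with positions in $(x,x+1/k)$. This arc is longer than $p/(kp+1)$, so it contains a window.
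\end{proof}

The \emph{lattice layout} of width $p$ has a voter for each $t\in\Z/(kp+1)\Z$, with first position $t$ and second position $kt$. Every position is occupied exactly once.

\begin{lemma}\label{lem:overlap}
In the lattice layout of width $p$, at most $\lceil p/k\rceil$ voters lie in both $U$ and $W$. Hence every pair of windows catches at least $2p-\lceil p/k\rceil$ voters.
\end{lemma}

\begin{proof}
The inverse of $k$ modulo $kp+1$ is $-p$. So the first positions of the voters in $W$ form an arithmetic progression with $p$ terms and difference $-p$. Any two of $k$ consecutive terms differ by $\pm ip$ with $1\le i\le k-1$. Their cyclic distance is thus at least $p$, and $U$ contains at most one of them.
\end{proof}

Lattice layouts will settle all cases except $1\le u<r\le k-2$. For these we alter a lattice layout by splitting some of its voters in two.

\begin{lemma}\label{lem:split}
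Let $u\ge1$ and $q\ge(k+1)u$, and let $p=qk+u$. There is a layout of width $p$ with $kp+u+2$ voters in which every pair of windows catches at least $2p-q$ voters.
\end{lemma}

\begin{proof}
Begin with the lattice layout of width $p_0=qk$, and call its voters, positions, and windows \emph{old}. By Lemma~\ref{lem:overlap}, two old windows from different cycles share at most $q$ old voters.

\emph{The positions.} Cut each cycle into $k$ blocks of consecutive positions: a \emph{long block} $\{0,1,\dots,p_0\}$ and $k-1$ blocks of size $p_0$. After each block, insert $u$ \emph{new} positions with colors $1,\dots,u$ in this order. Each cycle now has $kp+1$ positions, including $k$ of each color.

If one position of the long block is deleted, the pattern of old and colored positions becomes periodic with period $p$. So a window that does not contain the long block consists of an old window and one new position of each color. A window that contains the long block has only $u-1$ further positions, and these are all new.

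\emph{The voters.} Consider the set of old voters $C=\{0,1,\dots,(k+1)u\}$. Call the $u+1$ multiples of $k+1$ in $C$ \emph{markers}. They separate the rest of $C$ into \emph{groups} $G_1,\dots,G_u$, each consisting of $k$ consecutive voters:
\[
\bullet\ \underbrace{\circ\cdots\circ}_{G_1}\ \bullet\ \underbrace{\circ\cdots\circ}_{G_2}\ \bullet\ \cdots\ \bullet\ \underbrace{\circ\cdots\circ}_{G_u}\ \bullet
\]
Because $k(k+1)u\le p_0$, the voters of $C$ lie in the long block of each cycle, and they appear in the same order in both.

Replace each $g\in G_i$ by two voters $g'$ and $g''$. The voter $g'$ keeps the first position of $g$ and takes a new second position of color $i$. The voter $g''$ keeps the second position of $g$ and takes a new first position of color $i$. Do this so that each new position is used once. We now have $kp+1$ \emph{regular} voters, who occupy every position exactly once. Finally, for each marker add a \emph{twin} with the same two positions. This makes $kp+u+2$ voters.

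Let $U$ and $W$ be windows in the first and second cycles.

\emph{Case 1: one of the windows contains its long block.} Say that $U$ does; the argument for $W$ is the same. Then $U$ holds $p$ regular voters and all $u+1$ twins. The window $W$ contains an old window. Of the $p_0$ old voters in this old window, at most $q+1$ have first position in the long block, since that block is an old window together with one more position. The others are not in $C$, so they were not replaced, and they are not in $U$. Hence the number of voters caught is at least
\[
p+(u+1)+(p_0-q-1)=2p-q .
\]

\emph{Case 2: neither window contains its long block.} Let $I$ be the set of members of $C$ whose old first position is in $U$, and let $J$ be the set of those whose old second position is in $W$. An old window meets the long block in an initial or terminal segment, because neither it nor its complement fits strictly inside that block. So $I$ and $J$ are \emph{end segments} of $C$, that is, initial or terminal segments, possibly empty or all of $C$.

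For $E\subseteq C$, let $\tau(E)$ be the number of markers in $E$, and let $\gamma(E)$ be the number of groups that meet $E$. Let $\sigma$ be the number of non-markers in $I\cap J$. We count the regular voters who lie in both $U$ and $W$. At most $q-\sigma$ of them are old voters who were not replaced. If $g'$ lies in both, then $g\in I$; and $W$ has only one position of each color, so there is at most one such $g$ in each group. Thus at most $\gamma(I)$ of them have the form $g'$, and likewise at most $\gamma(J)$ have the form $g''$. Also, exactly $\tau(I\cup J)$ twins are caught. The number of voters caught is therefore at least
\[
2p-\bigl(q-\sigma+\gamma(I)+\gamma(J)\bigr)+\tau(I\cup J),
\]
and it remains to prove that
\begin{equation}\label{eq:segments}
\gamma(I)+\gamma(J)\le\tau(I\cup J)+\sigma .
\end{equation}

Every end segment $E$ satisfies $\gamma(E)\le\tau(E)$. This gives \eqref{eq:segments} when $I$ and $J$ are disjoint. If they meet, then $I\cup J$ is again an end segment. In that case a group that meets both $I$ and $J$ also meets $I\cap J$, since three pairwise intersecting intervals have a common element. So at most $\sigma$ groups meet both, and
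\[
\gamma(I)+\gamma(J)\le\gamma(I\cup J)+\sigma\le\tau(I\cup J)+\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
The bound $a(S)\ge A$ follows from \eqref{eq:twice} and Lemma~\ref{lem:obstruction}. We obtain the constructions from Lemma~\ref{lem:layout}.

Suppose first that $r=k-1$, so that $\eps=0$. The lattice layout of width $p+1$ gives a society with $n+1$ voters and agreement number at most
\[
n+1-2(p+1)+(q+1)=A .
\]
Delete one voter.

Now suppose that $r\le k-2$. Then $p\ge1$, since $n\ge k$. Add $r$ voters in arbitrary positions to the lattice layout of width $p$. This gives a society with $n$ voters and agreement number at most $n-2p+\lceil p/k\rceil$. That number is at most $A+1$, and it equals $A$ if $u=0$ or $\eps=1$.

The remaining case is $1\le u<r\le k-2$. If $q\ge(k+1)u$, add $r-u-1$ voters in arbitrary positions to the layout of Lemma~\ref{lem:split}. This gives $n$ voters and agreement number at most $n-2p+q=A$. The remaining case does not occur for $k\le3$, and $n\ge k^4$ implies $q\ge k^2-1\ge(k+1)u$.
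\end{proof}

\subsection{Comparing results.}
We can now say exactly when \eqref{eq:MSWY} is sharp for $k=m$ and large $n$.

\begin{corollary}\label{cor:sharp}
Let $k\ge2$ and $n\ge k^4$. The least agreement number of a $(k,k)$-agreeable toroidal society with $n$ voters exceeds the bound $\lfloor (k-1)^2n/k^2\rfloor+1$ given by \eqref{eq:MSWY} by at most one. It equals that bound if and only if $u\ge2r+2-(1-\eps)k$ or $u=r=k-1$.
\end{corollary}

\begin{proof}
A direct calculation gives
\[
A-1-\frac{(k-1)^2}{k^2}\,n=\frac1k\left(2r+2-(1-\eps)k-u-\frac{r+1}{k}\right).
\]
The right side is less than $1$; when $\eps=1$, this uses $u\ge r$ and $r\le k-2$. That proves the first statement. The bound is attained exactly when the right side is at most $0$. The term $(r+1)/k$ lies strictly between $0$ and $1$ unless $r=k-1$, and the stated criterion follows.
\end{proof}

\begin{example}
For $k=3$, Theorem~\ref{thm:torus} is exact for all $n\ge3$. Write $n=9q+i$ with $1\le i\le9$. The table lists each quantity with $4q$ subtracted.
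\[
\begin{array}{l|ccccccccc}
i&1&2&3&4&5&6&7&8&9\\ \hline
\lfloor 4n/9\rfloor+1&1&1&2&2&3&3&4&4&5\\
f(f(n))&1&2&3&3&3&4&4&5&5\\
\text{least agreement number}&1&2&3&3&4&4&4&5&5
\end{array}
\]
The club of fourteen has $q=1$ and $i=5$, so eight of its members agree, and no larger number can be promised.
\end{example}

\begin{example}
Some assumption on $n$ is needed in Theorem~\ref{thm:torus}. Let $k\ge7$ and $n=k+3$, so that $A=n-2$. Suppose that a society in standard form has agreement number at most $n-2$, and fix a voter $v$. Each of the other $k+2$ voters rejects one point of $X_v$ and one point of $Y_v$, and so occupies one cell of the $k\times k$ array $X_v\times Y_v$. The platform at a cell is rejected exactly by the voters in its row or column, and there must be at least two of these.

No row is empty, since otherwise each column would hold two voters. Likewise no column is empty. So at least $k-2$ rows and at least $k-2$ columns hold a single voter. As $2(k-2)>k+2$, some voter is alone in both a row and a column, which is a contradiction. The least agreement number here is therefore $A+1$.
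\end{example}

Two questions remain open here. The first is to extend Theorem~\ref{thm:torus} to three or more circular issues when $k\ge3$, where Theorem~\ref{thm:residue} covers only $n\equiv1\pmod{k^d}$. The second concerns $k<m$, where our exact results assume agreeability only issue by issue. A toroidal society with one $(k,m)$-agreeable issue and one $(k,k)$-agreeable issue is itself $(k,m)$-agreeable. So Theorem~\ref{thm:residue} supplies $(k,m)$-agreeable toroidal societies with $km\ell+1$ voters and agreement number $(k-1)^2\ell+1$. Together with \eqref{eq:MSWY}, this places the best proportion of voters that can be guaranteed in large $(3,4)$-agreeable toroidal societies between $1/4$ and $1/3$. Is it $1/3$?

\end{document}
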